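# Sharp Overfitting Results For SGD With Replacement

Claude

*Autonomous unpublished manuscript*

## Abstract

The textbook form of stochastic gradient descent (SGD) draws each example with replacement from a training set of size $n$. On Lipschitz convex losses, it is known to generalize optimally after one epoch, and it can overfit after $2\ln n$ epochs. In this work, we determine what happens in between, by treating the algorithm as an experience replay scheme whose rate of fresh samples decays. With the standard step size, the worst-case excess risk of the last-epoch average after $T\ge n$ steps is $\Theta(\min\{1,e^{T/n}/\sqrt n\})$, so there is a sharp cutoff at $\frac12\ln n$ epochs. We also find the risk for general step sizes and all suffix averages up to logarithmic factors, and show that the last iterate can be polynomially worse than the average. Finally, we prove that if fresh samples arrive at a steady rate, SGD with uniform replay attains the optimal $O(1/\sqrt n)$ risk however large the replay ratio is.

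## 1 Introduction

SGD is usually run for several epochs, and a basic question is how long it can reuse its data before it overfits. A standard model for this question is stochastic convex optimization with Lipschitz, possibly non-smooth, losses. In this model, one pass over $n$ examples with step size $1/\sqrt n$ attains the minimax excess risk $\Theta(1/\sqrt n)$ [12]. Once examples are reused, that proof no longer applies, and in high dimension a small empirical risk does not imply a small population risk [6, 13].

We study the variant that samples with replacement. Bassily et al. [3] use stability to bound its excess risk after $T$ steps of size $\eta$ by $O(\frac1{\eta T}+\eta\sqrt T+\frac{\eta T}{n})$. At the standard step size, this is vacuous already for $T=n$. Koren et al. [10] show that for $T=n$, a weighted average of the iterates nevertheless has risk $O(1/\sqrt n)$. Vansover-Hager et al. [16] prove a lower bound of $\Omega(\min\{1,\frac1{\eta T}+\eta\sqrt T\})$ from $T=2n\ln n$ onward. Their construction waits until every example has been seen, and then steers the iterate to a bad point. They ask how fast overfitting develops for shuffled SGD, and their results leave the same question open for sampling with replacement. To our knowledge, no matching bounds were known for $n\ll T<2n\ln n$, although the entire passage from optimal to trivial risk takes place in this range.

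Our approach comes from the analysis of Q-learning with experience replay by Szlak and Shamir [15]. They split the error into a deterministic process, the zero-mean noise of online updates, and the bias of the memory buffer. Their guarantee is governed by the fraction of updates that use fresh data, since these correct the error that replay introduces. Sampling with replacement is a replay scheme in which this fraction is about $e^{-t/n}$ at step $t$. Koren et al. [10] use such a fresh/repeated split for the first epoch, with a fixed comparison point. We combine it with a moving deterministic process, and show that the resulting bounds are tight.

We find that SGD can overfit completely while about $\sqrt n$ examples are still unseen, and no earlier. Up to that point, the risk of the optimally tuned average is roughly $1/\sqrt k$, where $k$ is the number of examples not yet used. The last iterate deteriorates twice as fast on the logarithmic scale. This has no counterpart for the empirical risk, where the last iterate loses only a logarithmic factor [9, 14].

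We then turn to the schedule of [15], which alternates $K$ online steps with $M$ replay steps. For this schedule, we prove that the $\eta\sqrt T$ penalty of non-smoothness disappears. Agarwal et al. [1] obtain a related guarantee for repeated steps on the latest minibatch, but their analysis requires smooth losses.

## 2 Algorithm and setting

**Setting and notations.** Let $W$ be a compact convex subset of the unit ball of $\mathbb R^d$, with $0\in W$. For every example $z$, the loss $f(\cdot,z):\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. An oracle returns a subgradient $g(w,z)\in\partial f(w,z)$. All maps are measurable and $f(0,\cdot)$ is integrable. The training set $S=(z_1,\dots,z_n)$ is drawn i.i.d. from a distribution $\mathcal D$. We write
$$F(w)=\mathbb E_{z\sim\mathcal D}f(w,z),\qquad F_S(w)=\frac1n\sum_{j=1}^nf(w,z_j),\qquad F^*=F(w^*)=\min_WF .$$
Throughout, $n\ge64$, $T\ge n$ and $0<\eta\le1$. The letters $c,C$ denote positive universal constants, and $\tilde\Theta$ hides factors polylogarithmic in $n$.

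**Algorithm.** SGD with replacement starts from $w_1=0$. At step $t$, it draws $i_t$ uniformly from $[n]$, independently of everything else, and sets
$$w_{t+1}=\Pi_W\big(w_t-\eta\,g(w_t,z_{i_t})\big).$$
For $\tau\in[T]$, it outputs $\hat w=\frac1\tau\sum_{t=T-\tau+1}^Tw_t$. Thus $\tau=1$ gives the last iterate, and $\tau=n$ gives the average over the last epoch. We denote by $\mathcal R(T,\eta,\tau)$ the supremum of $\mathbb EF(\hat w)-F^*$ over all dimensions, domains, distributions, losses and oracles.

We call $V_t=\{i_1,\dots,i_{t-1}\}$ the *buffer*, and $P_t=1-|V_t|/n$ the *fresh rate*. Given what the algorithm has seen, step $t$ uses a new sample from $\mathcal D$ with probability $P_t$. Otherwise, it replays a uniformly chosen member of the buffer. Note that $\mathbb EP_t=(1-1/n)^{t-1}$.

## 3 Overfitting rate of SGD with replacement

**Overfitting rate results.** We begin with the standard step size, for which our bounds match up to constants.

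**Theorem 1.** *For every $T\ge n$,*
$$\mathcal R\Big(T,\frac1{\sqrt n},n\Big)=\Theta\Big(\min\Big\{1,\frac{e^{T/n}}{\sqrt n}\Big\}\Big).$$

In particular, $x$ epochs before time $\frac12n\ln n$, the worst-case risk is $\Theta(e^{-x})$. The next theorem covers general step sizes and all suffix averages, over the whole range between the results of [10] and [16].

**Theorem 2.** *Let $n\le T\le2n\ln n$, $\eta\in(0,1]$ and $\tau\in[T]$, and define*
$$\Psi=\min\left\{1,\ \frac1{\eta T}+\min\Big\{\eta\sqrt n,\ \ e^{T/n}\Big(\eta+\min\Big\{\frac{\eta n}{\tau},\frac1{\sqrt n}\Big\}\Big)\Big\}\right\}.$$
*Then $c\,\Psi/\ln n\le\mathcal R(T,\eta,\tau)\le C\,\Psi\ln^2n$.*

The lower bounds in both theorems hold on the unit ball, for every subgradient oracle of the constructed loss. The dimension is $O(n)$ for $\tau\le n$, and $O(\tau^2/n)$ otherwise. Optimizing the step size gives the following.

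**Corollary 1.** *Fix $\alpha\in(0,2)$, and let $T=\lceil\alpha n\ln n\rceil$ with $n$ large. Then*
$$\inf_\eta\mathcal R(T,\eta,\tau)=\begin{cases}\tilde\Theta\big(\min\{n^{-1/2+\alpha/2},\,n^{-1/4}\}\big)&\text{if }\tau\ge n,\\[2pt] \tilde\Theta\big(\min\{n^{-1/2+\alpha},\,n^{-1/4}\}\big)&\text{if }\tau=1.\end{cases}$$
*If $\alpha\ge\frac12$, the infimum is $\tilde\Theta(n^{-1/4})$ for every $\tau$.*

The factor $e^{T/n}$ is, up to a constant, the inverse of the expected final fresh rate. It plays the role that $(M+K)/K$ plays in [15]. For long averages, it multiplies the term $\eta$ of the classical bound $\frac1{\eta T}+\eta$, but not the term $\frac1{\eta T}$. This is why a smaller step size recovers half of the loss in the exponent. For the last iterate there is an additional term $e^{T/n}/\sqrt n$. At $\alpha=\frac14$, for example, the tuned average has risk $\tilde\Theta(n^{-3/8})$, while the tuned last iterate has risk $\tilde\Theta(n^{-1/4})$.

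In comparison, the bound of [3] gives at best $\tilde O(n^{-1/4})$ in this range. Corollary 1 improves on it polynomially for every $\alpha<\frac12$. It also shows that the rate of [16] takes over exactly at $\alpha=\frac12$, when the training set has not yet been covered.

### 3.1 Proof sketches

We describe the main steps here. Complete proofs are in the appendix.

**Upper bounds.** SGD controls the empirical risk, which we split into an unseen part and a buffer part. The unseen part measures the population risk, with weight $P_t$. By convexity, the buffer part is bounded below by its linearization at any deterministic point. Hence the bias of the buffer costs only $n^{-1/2}$ times the distance to that point. We write $\|X\|_{L^2}=(\mathbb E\|X\|^2)^{1/2}$.

**Lemma 1.** *Let $x\in W$ and $v\in\mathbb R^d$ be deterministic, and suppose that $B(w):=F(w)-F(x)-\langle v,w-x\rangle\ge0$ on $W$. Then for every $t$,*
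$$\mathbb EF_S(w_t)-F(x)\ \ge\ \mathbb E[P_tB(w_t)]+\mathbb E\langle v,w_t-x\rangle-\frac{\|w_t-x\|_{L^2}}{\sqrt n}.$$

The choice $x=w^*$, $v=0$ is close to the argument of [10], and suffices for Theorem 1. For Theorem 2 we let $x$ follow the proximal point method on the population risk:
$$x_1=0,\qquad x_{t+1}=\arg\min_{x\in W}\Big\{F(x)+\frac{\|x-x_t\|^2}{2\eta}\Big\},\qquad v_t=\frac{x_t-x_{t+1}}\eta .$$
Let $B_t$ be the function $B$ for the pair $(x_{t+1},v_t)$, and let $r=\eta T/\sqrt n$.

**Lemma 2.** *For all $t\le T+1$ we have $\|w_t-x_t\|_{L^2}\le3r$. Moreover, $\sum_{t=1}^T\mathbb E[P_tB_t(w_t)]\le4\eta T^2/n$.*

Since $w_1=x_1$, the second bound contains no term of order $1/\eta$. The optimization error is therefore never divided by the fresh rate.

**Lower bounds.** Following [2, 11, 16], we use a kink of the loss to move in a direction that is harmless on the buffer and harmful on the population. The new difficulty is that fresh examples keep arriving, and push the iterate back. Our first construction repairs these corrections as they occur, and the pending repairs form a stable queue.

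**Lemma 3.** *For all $T\ge n$, $\ \mathcal R(T,\eta,\tau)\ge c\min\{1,n/\tau\}\cdot\min\{1,\ \eta\sqrt n,\ \eta e^{T/n}\}$.*

Our second construction builds the harmful direction while its penalty is inactive. A slowly drifting coordinate activates the penalty shortly before time $T$, when too few fresh examples remain to undo the damage.

**Lemma 4.** *If $\tau\le n/8$ and $\eta\le\sqrt n/(4T)$, then $\mathcal R(T,\eta,\tau)\ge c\min\{\eta\sqrt n,\ e^{T/n}\eta n/\tau,\ e^{T/n}\sqrt n/T\}$.*

## 4 Experience replay with a steady supply of fresh samples

The previous section attributes overfitting to the decay of the fresh rate. We now show that keeping this rate constant prevents it.

Let $M\ge K\ge1$, where $K$ divides $n$. *SGD with experience replay* starts from $0$ and runs for $n/K$ rounds. In each round, it takes one projected subgradient step on each of the next $K$ examples, and stores them. It then takes $M$ steps on examples drawn independently and uniformly from all those stored so far. The total number of steps is $T=n(M+K)/K$. Let $u_j$ be the iterate just before the online step on $z_j$, and let $\bar u=\frac1n\sum_ju_j$.

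**Theorem 3.** *For every $\eta>0$,*
$$\mathbb EF(\bar u)-F^*\le\frac Kn+\frac{K}{2\eta Mn}+\frac{3\eta M}K .$$
*In particular, if $K\le\sqrt n$ and $\eta=K/(M\sqrt n)$, the excess risk is at most $4.5/\sqrt n$ for every $M\ge K$.*

Apart from $K/n$, this bound is $O(\frac1{\eta T}+\frac{\eta T}n)$, which is the rate that stability gives for smooth losses [8]. Suppose we have $n$ examples and a budget of $n\ln n$ steps. If all examples are available for sampling from the start, the best worst-case risk is $\tilde\Theta(n^{-1/4})$ by Corollary 1. If the same examples are released gradually, it is $O(n^{-1/2})$.

The proof compares SGD with an auxiliary process that takes proximal steps on the buffer's empirical risk during replay, and stands still during online steps. This process is stable, so it generalizes. Every step adds at most $\eta^2$ to the expected squared distance between the two processes. An online step also subtracts $2\eta$ times the difference between their population risks. As the squared distance cannot be negative, these differences sum to at most $\eta T/2$. The details are in Appendix A.10.

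## 5 Discussion

Viewing sampling with replacement as experience replay identifies the quantity that governs its generalization over the first $\Theta(\ln n)$ epochs, namely the rate at which unseen examples still arrive. Each epoch divides this rate by $e$, and at rate $n^{-1/2}$ the fresh examples can no longer offset the instability of non-smooth updates. Averaging matters because their corrections take time to act.

Our results concern worst-case expected risk with a constant step size. The lower bounds rely on non-smoothness and on dimension at least of order $n$. Theorem 2 leaves a polylogarithmic gap. It would be interesting to close it, and to see how minibatches and decaying step sizes move the cutoff.

## A Appendix

### A.1 Basic inequalities

Let $u\in W$ be a function of $S$ and $i_1,\dots,i_{t-1}$. Non-expansiveness of the projection and convexity give
$$\mathbb E\|w_{t+1}-u\|^2\le\mathbb E\|w_t-u\|^2-2\eta\,\mathbb E[F_S(w_t)-F_S(u)]+\eta^2.\tag{1}$$

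We also need some standard facts on proximal steps (see [7]). For a convex $\phi$ and $y\in W$, let $y^+$ minimize $\phi+\|\cdot-y\|^2/(2\eta)$ over $W$, and let $v=(y-y^+)/\eta$. For all $w\in W$, the optimality condition and a direct expansion give
$$\phi(w)\ge\phi(y^+)+\langle v,w-y^+\rangle,\qquad\|w-y\|^2=\|w-y^+\|^2-2\eta\langle v,w-y^+\rangle+\eta^2\|v\|^2.\tag{2}$$
Taking $w=y$ and $w=w^*$ yields
$$\phi(y)-\phi(y^+)\ge\eta\|v\|^2,\qquad\|y-w^*\|^2-\|y^+-w^*\|^2\ge2\eta\big(\phi(y^+)-\phi(w^*)\big)+\eta^2\|v\|^2.\tag{3}$$

Apply this to the sequence $x_t$, and let $Y_t=F(x_{t+1})-F^*$. We get that $B_t\ge0$ on $W$, that $Y_t$ is non-increasing, and that $\|v_t\|\le1$. Monotonicity of subgradients gives $\langle v_{t+1}-v_t,-\eta v_{t+1}\rangle\ge0$, so $\|v_t\|$ is non-increasing. Hence $Y_k\ge Y_t+(t-k)\eta\|v_t\|^2$ for $k\le t$. Summing (3),
$$1\ge\sum_{k\le t}\big(2\eta Y_k+\eta^2\|v_k\|^2\big)\ge2\eta tY_t+\eta^2t^2\|v_t\|^2 .$$
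Therefore
$$\sum_{k\le t}Y_k\le\frac1{2\eta},\qquad Y_t\le\frac1{2\eta t},\qquad\|v_t\|\le\frac1{\eta t}.\tag{4}$$

Finally, let $X_t=F(w_t)-F^*\in[0,2]$ and $p=(1-1/n)^T$. For $T\le2n\ln n$ we have $1/p\le e^{T/(n-1)}\le2e^{T/n}$. The next lemma removes the random weight $P_t$.

**Lemma 5.** *If $t\le T$ and $X_t\le A+A'$ for non-negative random variables $A,A'$, then*
$$\mathbb EX_t\le\frac2p\,\mathbb E[P_tA]+\mathbb EA'+\frac8{np}.$$

*Proof.* The events $\{j\notin V_t\}$ are pairwise negatively correlated, since $1-2/n\le(1-1/n)^2$. Thus $\mathrm{Var}(P_t)\le\mathbb EP_t/n$. As $\mathbb EP_t\ge p$, Chebyshev's inequality gives $\Pr(P_t<p/2)\le4/(np)$. On this event use $X_t\le2$, and off it use $A\le2P_tA/p$. ∎

### A.2 Proof of Lemma 1

By assumption, $x$ minimizes $F-\langle v,\cdot\rangle$ over $W$. So some $\bar\gamma\in\partial F(x)$ satisfies $\langle\bar\gamma-v,w-x\rangle\ge0$ for all $w\in W$. For a finite convex integrand with finite expectation, every element of $\partial F(x)$ is the mean of a measurable selection $\gamma(z)\in\partial f(x,z)$ [4]. Choose such a selection for $\bar\gamma$, and define the bias of the buffer as
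$$b_t=\frac1n\sum_{j\in V_t}\big(\gamma(z_j)-\bar\gamma\big).$$
Since $V_t$ is independent of $S$ and $\|\gamma\|\le1$, we have $\mathbb E\|b_t\|^2\le1/n$. By convexity,
$$\frac1n\sum_{j\in V_t}\big(f(w_t,z_j)-f(x,z_j)\big)\ge(1-P_t)\langle v,w_t-x\rangle+\langle b_t,w_t-x\rangle .$$

Now condition on $i_1,\dots,i_{t-1}$ and $(z_j)_{j\in V_t}$. This fixes $w_t$, and the remaining examples are still i.i.d. from $\mathcal D$. Thus
$$\mathbb E\,\frac1n\sum_{j\notin V_t}\big(f(w_t,z_j)-f(x,z_j)\big)=\mathbb E\big[P_tB(w_t)+P_t\langle v,w_t-x\rangle\big].$$
Add the two displays in expectation, use $\mathbb EF_S(x)=F(x)$, and apply Cauchy–Schwarz to the term containing $b_t$. ∎

### A.3 Proof of Lemma 2

Let $\Delta_t=\|w_t-x_t\|_{L^2}$ and $\Delta=\max_{t\le T+1}\Delta_t$. Apply (1) with $u=x_{t+1}$, and then Lemma 1 with $(x_{t+1},v_t)$. By (2),
$$\|w_t-x_{t+1}\|^2-2\eta\langle v_t,w_t-x_{t+1}\rangle\le\|w_t-x_t\|^2 .$$
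Since $\|w_t-x_{t+1}\|_{L^2}\le\Delta+\eta$, we obtain for $t\le T$
$$\Delta_{t+1}^2+2\eta\,\mathbb E[P_tB_t(w_t)]\le\Delta_t^2+\frac{2\eta(\Delta+\eta)}{\sqrt n}+\eta^2\le\Delta_t^2+\frac{2\eta\Delta}{\sqrt n}+2\eta^2 .$$
Sum these inequalities, using $\Delta_1=0$ and $\eta^2T\le r^2$. This gives $\Delta^2\le2r\Delta+2r^2$, so $\Delta\le3r$. The same sum then gives $2\eta\sum_t\mathbb E[P_tB_t(w_t)]\le8r^2$. ∎

### A.4 Proof of Theorem 1

The lower bound is Lemma 3 with $\tau=n$ and $\eta=1/\sqrt n$. For the upper bound we may assume $T\le2n\ln n$, since $\mathcal R\le2$ always.

Summing (1) with $u=w^*$ over the last $n$ steps, the average of $\mathbb EF_S(w_t)-F^*$ over these steps is at most $\frac2{\eta n}+\frac\eta2=\frac{2.5}{\sqrt n}$. By Lemma 1 with $(w^*,0)$, the average of $\mathbb E[P_tX_t]$ is at most $4.5/\sqrt n$. Lemma 5 and convexity of $F$ give
$$\mathcal R\le\frac1p\Big(\frac9{\sqrt n}+\frac8n\Big)\le\frac{20\,e^{T/n}}{\sqrt n}.\qquad∎$$

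### A.5 Proof of Theorem 2

**Upper bound.** If $\eta<1/n$, then $\Psi\ge n/T$ and the claim follows from $\mathcal R\le2$. We therefore assume $\eta\ge1/n$, and prove three bounds. We use that $\|w_t-x_{t+1}\|_{L^2}\le3r+\eta\le4r$, and that a suffix average of a non-increasing sequence is at most its full average.

*First bound.* We have $X_t\le Y_t+\|w_t-x_{t+1}\|$. By (4),
$$\mathcal R\le\frac1{2\eta T}+\frac{4T}n\cdot\eta\sqrt n.\tag{5}$$

*Second bound.* We have $X_t\le B_t(w_t)+Y_t+\|v_t\|\,\|w_t-x_{t+1}\|$. Apply Lemma 5 with $A=B_t(w_t)$, average over the suffix, and use Lemma 2 and (4):
$$\mathcal R\le\frac{8\eta T^2}{pn\tau}+\frac1{2\eta T}+\frac{4(1+\ln T)}{\sqrt n}+\frac8{np}.$$
Since $\frac1n\le\eta$ and $\frac1{\sqrt n}\le\sqrt{T/n}\,(\frac1{\eta T}+\eta)$, it follows that
$$\mathcal R\le C\ln^2n\cdot\Big(\frac1{\eta T}+e^{T/n}\Big(\eta+\frac{\eta n}\tau\Big)\Big).\tag{6}$$

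*Third bound.* We claim that
$$\mathcal R\le C\ln^2n\cdot\Big(\frac1{\eta T}+e^{T/n}\Big(\eta+\frac1{\sqrt n}\Big)\Big).\tag{7}$$
For $\tau\ge n/2$ this follows from (6). Otherwise, it suffices to bound $\mathbb EX_t$ for each $t\in(T/2,T]$.

Let $\bar r=\min\{r,1\}$, $L=\lceil\bar rT/8\rceil$ and $s=t-L+1$. As $\bar rT\ge\sqrt n\ge8$, we have $L\le\bar rT/4$ and $s-1>T/4$. By (4), $\|v_k\|\le4/(\eta T)$ for $k\ge s-1$, so $\|x_t-x_s\|\le\bar r$. Also $\Delta\le\min\{3r,2\}\le3\bar r$. We record that
$$\|w_t-x_s\|_{L^2}\le4\bar r,\qquad\frac{\bar r}{\eta T}\le\frac1{\sqrt n}.\tag{8}$$

We now use the argument of Shamir and Zhang [14] on the window $[s,t]$. Let $a_j=\mathbb EF_S(w_j)$, and let $\bar a_k$ be the mean of $a_{t-k+1},\dots,a_t$. Summing (1) over steps $t-k,\dots,t$ with $u=w_{t-k}$ gives $\bar a_{k+1}-a_{t-k}\le\eta/2$. Therefore
$$k\bar a_k=(k+1)\bar a_{k+1}-a_{t-k}\le k\bar a_{k+1}+\eta/2 .$$
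Summing (1) over the whole window with $u=x_s$ gives $\bar a_L\le F(x_s)+\frac{9\bar r^2}{2\eta L}+\frac\eta2$. Since $a_t=\bar a_1$, we conclude that
$$\mathbb EF_S(w_t)-F(x_s)\le\frac{36}{\sqrt n}+\eta(1+\ln T).$$
Lemma 1 with $(x_s,v_{s-1})$, together with (8), now yields
$$\mathbb E[P_tB_{s-1}(w_t)]\le\frac{56}{\sqrt n}+\eta(1+\ln T).$$
Finally, $X_t\le B_{s-1}(w_t)+Y_{s-1}+\|v_{s-1}\|\,\|w_t-x_s\|$. By Lemma 5,
$$\mathbb EX_t\le\frac2p\Big(\frac{56}{\sqrt n}+\eta(1+\ln T)\Big)+\frac2{\eta T}+\frac{16}{\sqrt n}+\frac8{np},$$
which proves (7). The minimum of (5), (6), (7) and the trivial bound $2$ is at most $C\Psi\ln^2n$.

**Lower bound.** We have $\Psi\le\Psi_0+\Psi_1+\Psi_2$, where
$$\Psi_0=\min\Big\{1,\frac1{\eta T}\Big\},\quad\Psi_1=\min\{1,\eta\sqrt n,\eta e^{T/n}\},\quad\Psi_2=\min\Big\{1,\eta\sqrt n,\frac{e^{T/n}\eta n}\tau,\frac{e^{T/n}}{\sqrt n}\Big\}.$$
Since $n/T\ge1/(2\ln n)$, it suffices to show that $\mathcal R\ge c\frac nT\Psi_i$ for each $i$.

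For $\Psi_0$, take $f(w,z)=-\sigma w$ on $[-1,1]$, with $\sigma=\min\{1,\frac1{2\eta T}\}$. All iterates are at most $\frac12$, so the excess risk is at least $\sigma/2$. For $\Psi_1$, use Lemma 3. For $\Psi_2$ there are three cases.

- If $\tau>n/8$, then $\Psi_2\le8\Psi_1$.
- If $\tau\le n/8$ and $\eta>\sqrt n/(4T)$, then $\Psi_2\le\frac{4T}n\Psi_1$, and Lemma 3 gives $\mathcal R\ge c\Psi_1$.
- Otherwise, Lemma 4 applies. ∎

### A.6 Proof of Corollary 1

Here $e^{T/n}=\Theta(n^\alpha)$, and we can minimize each branch of $\Psi$ separately. The branch $\frac1{\eta T}+\eta\sqrt n$ has minimum $\tilde\Theta(n^{-1/4})$. If $\alpha\ge\frac12$, it is the smaller branch for every $\eta$ and $\tau$.

For $\tau\ge n$, the other branch is $\Theta(\frac1{\eta T}+\eta n^\alpha)$, with minimum $\tilde\Theta(n^{(\alpha-1)/2})$. For $\tau=1$ we may assume $\eta\ge n^{-3/2}$, since otherwise $\Psi=\Theta(1)$. The other branch is then at least $n^{\alpha-1/2}$, and it has this order at $\eta=1/\sqrt n$. ∎

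### A.7 Common parts of the lower bounds

SGD with step $\eta$ on $f/3$ coincides with SGD with step $\eta/3$ on $f$. At the cost of constant factors, it therefore suffices to prove Lemmas 3 and 4 with $3$-Lipschitz losses and $\eta\le\frac13$.

**History-dependent subgradients.** We will choose subgradients as a function of all past examples. The next lemma justifies this. It is a version of a reduction of Livni [11], and we include a proof for completeness.

**Lemma 6.** *Let $Z=[N]$, and let each $f(\cdot,z)$ be convex and $G$-Lipschitz on $\mathbb R^d$. Suppose that every sequence $H$ over $Z$ of length less than $T$ is assigned a point $w_H$ and vectors $g_{H,z}\in\partial f(w_H,z)$, with $w_\emptyset=0$ and $w_{Hz}=w_H-\eta g_{H,z}$. Then, for arbitrarily small $\delta>0$, there is a convex $(G+\delta)$-Lipschitz loss $\tilde f$ on $\mathbb R^{d+1}$ such that:*

1. *$|\tilde f((w,b),z)-f(w,z)|\le2\delta$ whenever $|b|\le1$.*
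2. *For every oracle, unprojected SGD on $\tilde f$, started at $0$ and fed $H$, reaches $(w_H,b_H)$ with $0\le b_H\le\eta\delta T$.*

*Proof.* Choose $\delta<1/(\eta T)$ so that $\vartheta=1-\eta\delta$ is transcendental. Set $b_\emptyset=0$ and $b_{Hz}=\vartheta b_H+\eta\delta z/N$. Then $Nb_H/(\eta\delta)$ is a polynomial in $\vartheta$ whose coefficients are the entries of $H$, so the numbers $b_H$ are distinct. Define
$$\tilde f((w,b),z)=\max\Big\{f(w,z)-\delta,\ \max_H\Big[f(w_H,z)+\langle g_{H,z},w-w_H\rangle+\delta\Big(b_Hb-\frac{b_H^2}2\Big)\Big]\Big\}-\frac{\delta zb}N .$$
This function is convex and $(G+\delta)$-Lipschitz. The piece indexed by $H$ is at most $f(w,z)+\frac\delta2b^2-\frac\delta2(b-b_H)^2$, with equality at $w=w_H$. This gives the first property. It also shows that this piece is the unique maximizer at $(w_H,b_H)$. So $\tilde f$ is differentiable there, with gradient $(g_{H,z},\ \delta b_H-\delta z/N)$, and the second property follows by induction. ∎

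In both constructions below, $w_1,\dots,w_T$ always have norm at most $0.95$. For small $\delta$, the projection onto the unit ball is therefore inactive, and the risk differences we compute change by at most $4\delta$.

**Nearly orthogonal directions.** Fix $\kappa\in(0,1)$ and an integer $L\le n$. Let $\ell$ be the smallest multiple of $L$ that is at least $2n/\kappa$. Let $J=\lceil e^2/\kappa\rceil$ and $d=J\ell=O(n/\kappa^2)$. We claim that there are sets $C_U\subseteq[d]$ of size $\ell$, one for each $U\subseteq[2n]$, whose pairwise intersections have size at most $\kappa\ell$.

Indeed, split $[d]$ into $\ell$ blocks of size $J$, and pick one uniformly random element from each block. With $k=\lceil\kappa\ell\rceil$, the result meets a given set of this form in at least $k$ points with probability at most
$$\binom\ell kJ^{-k}\le\Big(\frac{e\ell}{kJ}\Big)^k\le e^{-2n}<4^{-n}.$$
So the $4^n$ sets can be chosen one after another.

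Let $c_U$ be the indicator vector of $C_U$, scaled to unit norm. Split $C_U$ into $L$ equal groups, with unit-norm indicator vectors $e_{U,1},\dots,e_{U,L}$. Then $c_U=L^{-1/2}\sum_je_{U,j}$.

**Distribution and loss components.** Let $\mathcal D$ be uniform on $[8n]$. Let $w_+=\max\{w,0\}$ and $w_-=\max\{-w,0\}$, coordinatewise. We use the following variant of Feldman's function [6]:
$$\Gamma(w,z)=\max_{U\subseteq[2n]:\,z\in U}\langle c_U,w_+\rangle\quad\text{for }z\le2n,\qquad\Gamma(w,z)=0\quad\text{for }z>2n.$$
Both $\Gamma(\cdot,z)$ and $w\mapsto\|w_-\|$ are convex and $1$-Lipschitz.

Set $\rho=\eta\sqrt L$. Our iterates will have the form $w=\sum_jh_je_{U,j}$, with *heights* $h_j\in[0,\eta]$. Such points have three properties.

- **(a)** Coordinatewise, $0\le w\le\rho c_U$. Hence $\|w\|\le\rho$, and $\langle c_{U'},w_+\rangle\le\kappa\rho$ for all $U'\ne U$.
- **(b)** The function $\|w_-\|$ has subgradient $0$. If $h_j=0$, it also has subgradient $-\beta e_{U,j}$ for every $\beta\in[0,1]$.
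- **(c)** The function $\langle c_U,w_+\rangle$ has subgradient $L^{-1/2}\sum_{j:h_j>0}e_{U,j}$.

**Choice of $U$.** We keep $w=0$ during the first $s=T-n$ steps. We then let $U$ be the set of values in $[2n]$ that have not appeared in these steps. Since $|U|\ge n$, we have $\mathcal D(U)\ge\frac18$.

Let $\pi$ be the fraction of indices $j$ with $z_j\in U$, and let $\bar p=(1-1/n)^s$. The event $z_j\in U$ requires both $z_j\le2n$ and $j\notin V_{s+1}$, which are independent. Hence
$$\mathbb E\pi\le\bar p/4,\qquad1/\bar p\ge e^{T/n-1}.\tag{9}$$
Given $S$ and $i_1,\dots,i_s$, the variables $\xi_t=\mathbf 1[z_{i_t}\in U]$ for $t>s$ are i.i.d. Bernoulli$(\pi)$.

### A.8 Proof of Lemma 3

Let $\lambda=\min\{1,n/\tau\}$, and set
$$q=\Big\lfloor\min\Big\{\frac1{\bar p},\sqrt{\frac n{48}},\frac1{3\eta}\Big\}\Big\rfloor\ge1,\qquad L=8q^2,\qquad\kappa=\frac\lambda{20},\qquad\epsilon=\frac1{\sqrt8}.$$
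Then $3L\le n/2$, $\rho\le\sqrt8/3<0.95$ and $\epsilon\rho=q\eta$. The loss is
$$f(w,z)=\|w_-\|+\epsilon\big(\Gamma(w,z)-\kappa\rho\big)_+ .$$

We say that a group is at level $k$ if its height is $k\eta/(8q)$. We maintain the invariant that all levels lie in $\{0,\dots,8q\}$, and that each positive level holds at most $q$ groups. At a step $t>s$, the chosen subgradient is the sum of two parts.

1. *Correction.* If $\xi_t=1$ and $\langle c_U,w_t\rangle>\kappa\rho$, then $U$ attains the maximum in $\Gamma$ by (a), and we use $\epsilon$ times the vector in (c). Since $\eta\epsilon/\sqrt L=\eta/(8q)$, every positive level drops by one. Otherwise, the second term of $f$ vanishes by (a), and we use its subgradient $0$.
2. *Repair.* If some group was at level $0$ at the start of the step, we use (b) to raise one such group. We place it at a positive level that holds fewer than $q$ groups after the correction. Such a level exists because at most $8q^2-1$ groups are positive. If no group was at level $0$, we use the subgradient $0$.

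This preserves the invariant. Let $Q_t$ be the number of groups at level $0$ in $w_t$. A correction empties at most $q$ groups, so
$$Q_{t+1}\le(Q_t-1)_++q\xi_t,\qquad Q_{s+1}=L .$$

By (9) and Markov's inequality, $q\pi\le\frac12$ with probability at least $\frac12$. Condition on any $S,i_1,\dots,i_s$ for which this holds. Squaring the recursion, and using that $Q_t$ is an integer in $[0,L]$,
$$\mathbb E[Q_{t+1}^2\mid Q_t]\le(Q_t-1)_+^2+(Q_t-1)_++\frac q2=Q_t^2-Q_t+\frac q2\le\Big(1-\frac1L\Big)Q_t^2+\frac q2 .$$
For $t>s+3L$, this gives $\mathbb EQ_t^2\le e^{-3}L^2+qL/2\le(e^{-3}+\frac1{16})L^2$. Hence $\mathbb EQ_t\le0.34L$.

By the invariant, the $i$-th smallest positive height is at least $\frac iq\cdot\frac\eta{8q}=\frac{\eta i}L$. It follows that
$$\langle c_U,w_t\rangle=\frac1{\sqrt L}\sum_jh_j\ge\frac\rho2\Big(1-\frac{Q_t}L\Big)^2 .$$
By Jensen's inequality, the conditional mean of this quantity is at least $\rho/5$ for $t>s+3L$. These are the last $n-3L\ge n/2$ iterates, so they make up at least a $\lambda/2$ fraction of the suffix. All other iterates are non-negative. Thus the conditional mean of $\langle c_U,\hat w\rangle$ is at least $\lambda\rho/10=2\kappa\rho$.

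Finally, $F(0)=0$, and in all cases $F(\hat w)\ge\frac\epsilon8(\langle c_U,\hat w\rangle-\kappa\rho)_+$. Therefore
$$\mathbb EF(\hat w)-F(0)\ge\frac12\cdot\frac\epsilon8\cdot\kappa\rho=\frac{\lambda q\eta}{320}.$$
The lemma follows from the definition of $q$, (9) and Lemma 6. ∎

### A.9 Proof of Lemma 4

Let $L=\lfloor n/2\rfloor$ and $\kappa=\frac18$, and set
$$m=\max\{4\tau,2\rho T,\sqrt L\},\qquad\sigma=\frac{\sqrt L}m,\qquad\epsilon=\min\Big\{1,\frac\sigma{\bar p}\Big\},\qquad\theta=\kappa\rho+\eta\sigma(T-1).$$
The assumptions give $m\le n/2$, and hence $\rho\le\frac14$. Also $\sigma\le1$ and $\eta\sigma=\rho/m$. We add a scalar coordinate $a$, and use the $\sqrt5$-Lipschitz convex loss
$$f((w,a),z)=\|w_-\|-\sigma a+\epsilon\big(\Gamma(w,z)+a-\theta\big)_+ .$$

At step $s+j$, for $j=1,\dots,L$, we use (b) to raise $h_j$ to $\eta$. At all other steps we use the subgradient $0$ for $\|w_-\|$.

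For $t\le T$ we have $a_t\le\eta\sigma(T-1)$. By (a), the last term of $f$ can therefore be positive only if $t>s$, $\xi_t=1$, and the margin
$$\mu_t=\langle c_U,w_t\rangle+a_t-\theta$$
is positive. We call such a step a correction, and use (c) for it. At other steps we use the subgradient $0$ for this term. Let $N_t$ be the number of corrections before step $t$. Then $a_t=\eta\sigma(t-1)-\eta\epsilon N_t$.

If $s<t\le T-m$, then $\mu_t\le\rho-\kappa\rho-\rho<0$, so there is no correction. Since $s+L\le T-m$, all heights reach $\eta$ undisturbed. For $s+L<t\le T$, we get by induction
$$w_t=(\rho-\eta\epsilon N_t)\,c_U,\qquad\mu_t=\frac{7\rho}8-\frac{\rho(T-t)}m-2\eta\epsilon N_t .$$
Indeed, a correction requires $2\eta\epsilon N_t<\rho$. Hence $\eta\epsilon N_t\le\rho/2+\eta<\rho$ throughout, and the heights stay positive. Moreover, $\|w_t\|\le\frac14$ and $-\frac14\le a_t\le\rho T/m\le\frac12$, so the trajectory has norm less than $0.95$.

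At most $m$ steps before time $T$ can be corrections. By (9), $\mathbb EN_T\le m\bar p/4$, which gives $2\eta\epsilon\,\mathbb EN_T\le\rho/2$. For the last $\tau\le m/4$ iterates, we conclude that
$$\mathbb E\mu_t\ge\rho\Big(\frac78-\frac14-\frac12\Big)=\frac\rho8 .$$

We compare the output $(\hat w,\hat a)$ with the point $(0,\hat a)$, at which the first and last terms of $f$ vanish. As the margin is affine in $(w,a)$ and $\mathcal D(U)\ge\frac18$,
$$\mathbb E\big[F(\hat w,\hat a)-F(0,\hat a)\big]\ge\frac{\epsilon\rho}{64}=\frac1{64}\min\Big\{\eta\sqrt L,\ \frac{\eta L}{4\tau\bar p},\ \frac{\sqrt L}{2T\bar p}\Big\}.$$
The lemma follows from (9) and Lemma 6. ∎

### A.10 Proof of Theorem 3

Let $F_k$ be the empirical risk of $z_1,\dots,z_{kK}$, which is the buffer during the replay steps of round $k$. The auxiliary process $y$ starts at $0$ and does not move at online steps. At each replay step of round $k$, it takes a proximal step on $F_k$, as defined in Appendix A.1. Let $y_k$ be its value at the start of round $k$. This is a function of $z_1,\dots,z_{(k-1)K}$.

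**Comparing the two processes.** Consider a replay step that takes $(w,y)$ to $(w',y^+)$. Conditionally on the data and on all earlier draws, the usual SGD inequality and (2) give
$$\mathbb E\|w'-y^+\|^2\le\|w-y^+\|^2-2\eta\big(F_k(w)-F_k(y^+)\big)+\eta^2\le\|w-y\|^2+\eta^2 .$$
Now consider the online step on $z_j$ in round $k$, which takes $u_j$ to $w'$. The pair $(u_j,y_k)$ is independent of $z_j$, so
$$\mathbb E\|w'-y_k\|^2\le\mathbb E\|u_j-y_k\|^2-2\eta\,\mathbb E[F(u_j)-F(y_k)]+\eta^2 .$$
The initial distance is zero. Summing over all $T$ steps and using convexity of $F$,
$$\mathbb EF(\bar u)\le\frac Kn\sum_{k=1}^{n/K}\mathbb EF(y_k)+\frac{\eta T}{2n}.\tag{10}$$

**Optimization error of the auxiliary process.** By (3), $F_k(y)$ does not increase during round $k$, and
$$2\eta M\big(F_k(y_{k+1})-F_k(w^*)\big)\le\|y_k-w^*\|^2-\|y_{k+1}-w^*\|^2 .$$
Since $\mathbb EF_k(w^*)=F^*$, we get
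$$\sum_{k<n/K}\big(\mathbb EF_k(y_{k+1})-F^*\big)\le\frac1{2\eta M}.\tag{11}$$

**Stability of the auxiliary process.** Let $y^+$ and $\tilde y^+$ be proximal steps from $y$ and $\tilde y$, on convex functions whose difference is $\beta$-Lipschitz. Apply the first inequality of (2) to each step, with the other step's output as $w$, and add. This gives
$$\|y^+-\tilde y^+\|^2\le\langle y-\tilde y,\,y^+-\tilde y^+\rangle+\eta\beta\|y^+-\tilde y^+\|,$$
and so $\|y^+-\tilde y^+\|\le\|y-\tilde y\|+\eta\beta$.

Replace $z_j$ by an independent copy, and denote the resulting process by $y^{(j)}$. This changes $F_i$ only if $iK\ge j$, and then by a $\frac2{iK}$-Lipschitz function. Therefore
$$\frac1{kK}\sum_{j=1}^{kK}\|y_{k+1}-y^{(j)}_{k+1}\|\le\frac1{kK}\sum_{i=1}^kiK\cdot\frac{2\eta M}{iK}=\frac{2\eta M}K .$$
The point $y^{(j)}_{k+1}$ is independent of $z_j$, and has the same law as $y_{k+1}$. As in [5], it follows that
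$$\mathbb E\big[F(y_{k+1})-F_k(y_{k+1})\big]=\frac1{kK}\sum_{j=1}^{kK}\mathbb E\big[f(y^{(j)}_{k+1},z_j)-f(y_{k+1},z_j)\big]\le\frac{2\eta M}K.\tag{12}$$

We substitute (11), (12) and $F(y_1)-F^*\le1$ into (10). Since $\frac T{2n}\le\frac MK$, we obtain
$$\mathbb EF(\bar u)-F^*\le\frac Kn+\frac K{2\eta Mn}+\frac{2\eta M}K+\frac{\eta M}K.\qquad∎$$
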